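# The exact statistical price of rate invariance in high-dimensional sparse estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order method for sparse M-estimation is *rate invariant* if its iteration count does not grow with the ambient dimension $d$. We determine the best statistical precision that any such method can reach. Consider $k$-sparse linear regression with $n$ Gaussian samples, noise variance $\sigma^2$, and an unknown covariance with eigenvalues in $[1/\kappa,1]$. Let $\rho=2\kappa k\log (d)/n$. As $d\to\infty$ with $k,\kappa,\rho$ fixed, the optimal worst-case squared error is exactly $\kappa\sigma^2\rho/(1-\rho)$, and it is unbounded if $\rho\ge1$. Rate invariance therefore costs a factor of order $\kappa$ in both error and sample size. The lower bound uses no complexity assumption and allows arbitrary computation between gradient evaluations. For methods that work feature by feature, a barrier of the same order lasts for $d^{\alpha}$ iterations, for every $\alpha<1$. Sparse Polyak with reciprocal thresholding meets the bound up to constants.

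## 1. Introduction

Sparse M-estimation recovers a vector $\theta^*\in\mathbb R^d$ with $k$ nonzero entries from $n\ll d$ observations by approximately solving
$$\min_{\|\theta\|_0\le s} f(\theta)=\frac1n\sum_{i=1}^n \ell(x_i^\top\theta,y_i),\qquad s\ge k. \tag{1}$$
Projected gradient methods and iterative hard thresholding converge on such problems at a speed that does not depend on $d$ [3, 4]. Qiao and Maros call this property rate invariance, and their Sparse Polyak step size achieves it without knowledge of the curvature [2]. In [1] they combine this step size with the reciprocal thresholding operator of Liu and Barber [5], which improves the final precision by one power of the condition number $\kappa$.

A gap to the statistical optimum remains. For linear regression with covariance eigenvalues in $[1/\kappa,1]$, measure the squared error in units of $\sigma^2k\log (d)/n$. The guarantee of [2] is of order $\kappa^4$, that of [1] is of order $\kappa^3$, and the minimax error is of order $\kappa$ [6]. It is natural to ask whether a better operator, a better step size, or some other rate-invariant scheme can close this gap.

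Existing lower bounds do not answer this question. Those of [7, 8] rest on complexity assumptions and require a sparse output. For Gaussian designs, [9, 10] give conditional evidence that about $k^2$ samples are needed, for one range of conditioning. The unconditional bounds of [11, 12] concern particular families of penalized estimators. The closest result for general first-order methods is [13], which treats a constant number of iterations on designs with independent entries and $n\asymp d$. The memory and communication bounds of [14, 15] split the data by samples. They do not limit a method that computes full gradients and stores dense vectors.

This paper answers the question, with the exact constant. No rate-invariant method improves on the order $\kappa^2$, and a simple greedy method attains the optimal error. For methods that work feature by feature, the order $\kappa^2$ persists for polynomially many iterations in $d$. We also sharpen the analysis of the algorithm in [1] and find that it already has the optimal order. Finally, with enough samples a polynomial-time estimator reaches the minimax order, so in that regime the loss is due to rate invariance itself.

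Our hard covariances have a sparse direction of low variance, an idea used in [9, 10]. The proofs adapt the truncated likelihood method of [16] and the reductions from set disjointness that originate in the streaming literature [17, 18].

## 2. Setup and Background

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $C$ is a universal constant that may change between lines. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$ and columns $X_j$. Our $k$ is called $s^*$ in [1].

### 2.1 Classes of methods

Methods may be randomized and may return dense vectors. They know $y$ and the parameters $k,\kappa,\sigma$, but not the covariance.

**Definition 1.** A *$T$-product method* accesses $X$ through at most $T$ adaptively chosen products $Xu$ or $X^\top w$. All other computation is free.

A value, gradient or Hessian-vector product of $f$ costs at most three products. The class thus contains every first-order method, with any thresholding operator, step size or momentum. A method is *rate invariant* if $T$ stays bounded as $d\to\infty$ while $k,\kappa,\sigma,\|\theta^*\|$ and $\log(d)/n$ stay fixed.

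**Definition 2.** Split the columns into $k$ consecutive blocks of size $\lfloor d/k\rfloor$, and give one block to each of $k$ machines. The last machine also receives any leftover columns. In a *$B$-bit method* the machines share randomness, compute without restriction, and broadcast at most $B$ bits in total. Each machine then outputs its own coordinates of $\hat\theta$.

This class describes methods in which each feature updates its own state, and features interact only through sums and order statistics. Examples are iterative thresholding, proximal and mirror descent with their accelerated and stochastic versions, message passing, and Newton-type methods that form $XDX^\top$ with $D$ diagonal. If $n,k,s$ and the word length are $d^{o(1)}$, one iteration costs $d^{o(1)}$ bits.

In both classes we also allow $o(\log d)$ bits of *advice*, which may depend arbitrarily on the data and on $\theta^*$. This covers a rounded value of $f(\theta^*)$, which Polyak's rule needs.

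### 2.2 Sparsifying operator

Let $\Phi^{\rm HT}_s$ keep the $s$ entries of largest magnitude. Reciprocal thresholding $\Phi^{\rm RT}_s$ keeps the same entries and maps each to $\frac12\operatorname{sign}(z_i)\big(|z_i|+\sqrt{z_i^2-\zeta^2}\big)$, where $\zeta$ is the largest discarded magnitude. By [5, Lemma 6], if $4k/3\le s\le d-k$, then
$$\langle \theta-\Phi^{\rm RT}_s(z),\,z-\Phi^{\rm RT}_s(z)\rangle\le \frac ks\,\|\theta-\Phi^{\rm RT}_s(z)\|^2\quad\text{for all } z \text{ and all } k\text{-sparse }\theta. \tag{2}$$
The algorithm of [1], started at $\theta_0=0$ with target value $\hat f$, is
$$\theta_{t+1}=\Phi^{\rm RT}_s\big(\theta_t-\gamma_t\nabla f(\theta_t)\big),\qquad \gamma_t=\frac{\max\{f(\theta_t)-\hat f,0\}}{5\|\Phi^{\rm HT}_s(\nabla f(\theta_t))\|^2}, \tag{3}$$
with $\gamma_t=0$ if the gradient vanishes.

### 2.3 Statistical models

An *instance* is a pair $(\Sigma,\theta^*)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\|\theta^*\|_0\le k$. The rows $x_i$ are independent $N(0,\Sigma)$ vectors.

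**Linear regression.** Here $y=X\theta^*+\xi$ with independent noise $\xi\sim N(0,\sigma^2I)$, and $f(\theta)=\|y-X\theta\|^2/(2n)$. This is the model unless we say otherwise. Define
$$\rho=\frac{2\kappa k\log d}{n},\qquad \mathcal E(x)=\frac{\kappa\sigma^2x}{1-x}\ \text{ for } x<1,\qquad \mathcal E(x)=\infty\ \text{ for }x\ge 1 .$$

**GLMs.** Each $y_i$ is drawn independently from a fixed conditional law given $x_i^\top\theta^*$. In logistic regression, $y_i\in\{\pm1\}$ and $\mathbb E[y_i\mid x_i]=\tanh(x_i^\top\theta^*/2)$.

We say that a method *fails* on an instance if, for all large $d$,
$$\mathbb P\big(\langle\hat\theta,\theta^*\rangle^2>d^{-c}\|\hat\theta\|^2\|\theta^*\|^2\big)\le d^{-c}, \tag{4}$$
where $c>0$ does not depend on $d$. In that case $\|\hat\theta-\theta^*\|^2\ge(1-d^{-c})\|\theta^*\|^2$ with probability at least $1-d^{-c}$. The method then does essentially no better than returning zero.

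## 3. Main Results

The optimal error is attained by generalized orthogonal matching pursuit [19], modified so that its fits use a vanishing fraction of the data.

> **Algorithm 1: greedy selection with held-out fits**
>
> 1. **Input:** data $(X,y)$, sparsity $k$, integer $M$.
> 2. Set aside batches $0,\dots,k$ of $\lceil\sqrt n\rceil$ samples each. Let $f_0$ be the least squares loss on the other samples. Set $A_0=\emptyset$.
> 3. For $t=0,\dots,k$, let $\theta_t$ be the least squares fit on batch $t$ with support $A_t$. If $t<k$, set $A_{t+1}=A_t\cup\operatorname{supp}\Phi^{\rm HT}_M(\nabla f_0(\theta_t))$.
> 4. **Output:** $\theta_k$.

The algorithm reads at most $kM$ columns and computes $k$ gradients, so it is a $k(M+1)$-product method.

**Theorem 1.** *Fix $\sigma>0$ and let $d\to\infty$.*

*(i) Fix $\epsilon\in(0,1)$, assume $nk\kappa=d^{o(1)}$, and put $\bar\rho=(1-\epsilon)\min\{\rho,1\}$. Every $T$-product method with*
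$$T\le\frac{\epsilon\,k\log d}{4\log(\kappa/\epsilon)}$$
*fails on some instance with $\|\theta^*\|^2=\mathcal E(\bar\rho)$.*

*(ii) Fix $k$ and $\kappa$, assume $\rho\to\rho_0<1$, and let $\rho_1\in(\rho_0,1)$. Run Algorithm 1 with $M=\lceil4\kappa k/(\sqrt{\rho_1}-\sqrt{\rho_0})^2\rceil$. With probability tending to one, uniformly over instances,*
$$\|\theta_k-\theta^*\|^2\le\kappa\|\theta_k-\theta^*\|_\Sigma^2\le\mathcal E(\rho_1)+o(1).$$

Letting $\epsilon\downarrow0$ and $\rho_1\downarrow\rho_0$, and using $\|u\|_\Sigma^2\ge\|u\|^2/\kappa$, gives the exact answer.

**Corollary 1 (Linear regression).** *Fix $k,\kappa$ and $\sigma>0$, and let $\rho\to\rho_0\in(0,\infty)$. The infimum of the squared errors that rate-invariant methods can guarantee on all instances, with probability tending to one, is $\mathcal E(\rho_0)$. For the prediction error $\|\hat\theta-\theta^*\|_\Sigma^2$ it is $\mathcal E(\rho_0)/\kappa$. Both are finite exactly when $\rho_0<1$.*

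For $\kappa=1$ this formula agrees with the very sparse limit of the noise sensitivity of the Lasso [20].

Theorem 1 allows the number of iterations to grow like $\log d$. For methods that work feature by feature, the barrier lasts exponentially longer. It also holds without noise, and with no restriction on $n$ or $\kappa$.

**Theorem 2.** *Fix $0<\alpha'<\alpha<1$ and let $2\le k=d^{o(1)}$. Let $n$, $\kappa$ and $\sigma\ge0$ be arbitrary, and put $\rho_\alpha=(1-\alpha)(1-1/k)\rho$. If $r>0$ satisfies $r^2/(r^2+\sigma^2)\le\rho_\alpha$, then every $d^{\alpha'}$-bit method fails on some instance with $\|\theta^*\|^2=\kappa r^2$.*

The worst-case squared error is therefore at least $(1-o(1))\mathcal E(\rho_\alpha)$. If $n\le2(1-\alpha)\kappa(k-1)\log d$, these methods fail even on noiseless data. For $\kappa=1$, large $k$ and small $\alpha$, this is the Lasso threshold $2k\log d$ of [21]. Evidence for its algorithmic optimality was given in [22] through the geometry of the solution space.

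**Corollary 2 (Generalized linear models).** *Let $\alpha',\alpha,k$ be as in Theorem 2, and consider any $d^{\alpha'}$-bit method.*

*(i) In every GLM, if $\rho_\alpha\ge1$, the method fails on an instance with any prescribed value of $\|\theta^*\|>0$.*

*(ii) In logistic regression, for every $n$, the method fails on an instance with*
$$\|\theta^*\|^2=4(1-\alpha)\kappa^2(k-1)\frac{\log d}{n}.$$

The next result shows that Sparse Polyak matches Theorem 1 up to constants. It improves both the sample size and the error in [1, Corollary 2] by a factor $\kappa$. The gain comes from measuring noise in the prediction norm, as [5] does for fixed step sizes.

**Theorem 3.** *Let $s=\lceil3200\kappa k\rceil\le d/2$, $n\ge C\kappa k\log d$, and $0\le\hat f-f(\theta^*)\le\sigma^2/n$. Let $\bar\theta_T$ have the smallest loss among the iterates $\theta_0,\dots,\theta_T$ of (3). With probability at least $1-1/d$, for all $T$,*
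$$\|\bar\theta_T-\theta^*\|^2\le C\kappa^2\sigma^2\frac{k\log d}{n}+9\kappa\Big(1-\frac1{1600\kappa}\Big)^{T}\|\theta^*\|^2 .$$

With high probability $f(\theta^*)\le\sigma^2$, so a suitable $\hat f$ takes $O(\log n)$ bits of advice. Theorem 1(i) therefore applies to this algorithm and to all competitors with the same information.

Once rate invariance is dropped, the minimax order is attainable. The next statement is a short consequence of known ideas: the iterative Hessian sketch [23] for (i), and contrast matrices [24, 25] for (ii).

**Proposition 1.** *Let $3k\le d$. In each case below, with probability at least $1-C/d$, the stated method produces iterates satisfying*
$$\|\theta_t-\theta^*\|^2\le C\kappa\sigma^2\frac{k\log d}{n}+C\kappa4^{-t}\|\theta^*\|^2 .$$

*(i) If $n\ge Ck\log d$, a method that uses $Ck\log d+2t$ products and exhaustive search.*

*(ii) If $n\ge C\kappa k^2\log d$, a polynomial-time method.*

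By (i), the range of $T$ in Theorem 1 has the right order in $k$ and $d$. By (ii), for large $\kappa$ and small $\rho$, a polynomial-time estimator beats every rate-invariant method by a factor of order $\kappa$. Table 1 collects the results.

**Table 1.** Orders of the sample size, in units of $k\log d$, and of the squared error, in units of $\sigma^2k\log(d)/n$.

| Method | Rate invariant | Samples | Error |
|---|---|---|---|
| Sparse Polyak, HT [2] | yes | $\kappa^3$ | $\kappa^4$ |
| Sparse Polyak, RT [1] | yes | $\kappa^2$ | $\kappa^3$ |
| Sparse Polyak, RT (Theorem 3) | yes | $\kappa$ | $\kappa^2$ |
| **Lower bound (Theorem 1)** | yes | $\kappa$ | $\kappa^2$ |
| Polynomial time (Proposition 1(ii)) | no | $\kappa k$ | $\kappa$ |
| Minimax ([6], Proposition 1(i)) | no | $1$ | $\kappa$ |

## 4. Conclusion

On ill-conditioned designs with unknown covariance, rate invariance and minimax precision are incompatible. The best rate-invariant error is $\kappa\sigma^2\rho/(1-\rho)$, and no further change of operator or step size can improve Sparse Polyak by more than a constant factor.

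The exact constant is proved for linear regression with fixed $k$ and $\kappa$. When they grow with $nk\kappa=d^{o(1)}$, our bounds match up to constants. For other GLMs we prove lower bounds only.

## 5. Appendix

Both lower bounds use the same random signal. Let $b=\lfloor d/k\rfloor$, and let $\mathcal B_1,\dots,\mathcal B_k$ be the blocks of size $b$ from Definition 2. Draw $J_i$ uniformly from $\mathcal B_i$, independently, and set
$$S=\{J_1,\dots,J_k\},\qquad v=\mathbf 1_S/\sqrt k,\qquad \theta^*=\sqrt\kappa\,r\,v .$$
It suffices to prove (4) on average over $S$ for methods without advice. A union bound over the $d^{o(1)}$ advice strings then gives the averaged bound with advice, for a smaller $c$. Some value of $S$ does no better than the average.

### 5.1 Proof of Theorem 1(i)

Take $\Sigma=I-(1-1/\kappa)vv^\top$. Choose $r$ so that $r^2/\tau^2=\bar\rho$, where $\tau^2=r^2+\sigma^2$. Then $\|\theta^*\|^2=\mathcal E(\bar\rho)$, and $y\sim N(0,\tau^2I)$ is independent of $S$. Fix the internal randomness of the method.

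**Step 1: conditioning on the responses.** Given $(y,S)$, the rows $x_i$ are independent Gaussians with mean $ry_iv/(\sqrt\kappa\,\tau^2)$ and covariance
$$\Gamma=I-(1-\nu)vv^\top,\qquad \nu=(1-\bar\rho)/\kappa\ge\epsilon/\kappa .$$
Rotate $\mathbb R^n$ so that $y/\|y\|$ is the first basis vector. The first row of $X$ becomes $h\sim N(a\mathbf 1_S,\Gamma)$, where $a=\sqrt{\bar\rho/(\kappa k)}\,\|y\|/\tau$. The other rows form a matrix $Z$ of independent $N(0,\Gamma)$ rows. We reveal $h$ for free, so the method only needs products with $Z$.

Put $x=\frac\epsilon8\sqrt{2\log d}$ and $\bar h=(1-\frac\epsilon4)\sqrt{2\log d}$. Except with probability $d^{-\epsilon^2/64}$, we have $\|y\|/\tau\le\sqrt n+x$, and hence
$$a\le\sqrt{2(1-\epsilon)\log d}+x\le\bar h-x.$$
Fix such a $y$. The event $G_0^S=\{h_j\le\bar h\text{ for all }j\in S\}$ has probability at least $1-kd^{-\epsilon^2/64}$. On this event,
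$$e^{ah_j-a^2/2}\le e^{\bar h^2/2}\le d^{1-\epsilon/4}\qquad\text{for }j\in S. \tag{5}$$

**Step 2: the likelihood of a transcript.** By linearity we may assume that the right queries $u$ (products $Zu$) are orthonormal, and likewise the left queries $w$ (products $Z^\top w$). Let $U$ and $W$ have as columns the right and left queries among the first $t$. Put $\delta=d^{-\epsilon/32}$. Let $G_t^S$ be the event that $G_0^S$ holds and every column $u$ of $U$ satisfies $\langle u,v\rangle^2\le\delta$.

Let $\mathbb P_0$ be the law under which $h$ and $Z$ have independent standard Gaussian entries. The transcript, which consists of $h$ and the first $t$ queries and answers, determines $Z$ except for the block $(I-WW^\top)Z(I-UU^\top)$. Under $\mathbb P_0$ this block is conditionally standard Gaussian on its subspace. This follows by induction, since each query is determined by the earlier transcript and reveals one row or column of the current block.

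The density of $N(0,\Gamma)$ with respect to $N(0,I)$ is
$$p_v(z)=\nu^{-1/2}e^{-\beta\langle z,v\rangle^2/2}\le\nu^{-1/2},\qquad\beta=\nu^{-1}-1.$$
The likelihood ratio of $Z$ is the product of $p_v(Z^\top w)$ over any orthonormal basis of $\mathbb R^{n-1}$. Choose a basis extending $W$, and take the $\mathbb P_0$-expectation given the transcript. Each unqueried basis vector contributes a value of the density of $N(0,U^\top\Gamma U)$ with respect to $N(0,I)$. Since $U^\top\Gamma U\preceq I$, this value is at most $\det(U^\top\Gamma U)^{-1/2}\le(1-\|U^\top v\|^2)^{-1/2}$. On $G_t^S$, the likelihood ratio $L_t^S$ of the transcript therefore satisfies
$$L_t^S\le\nu^{-1/2}(1-T\delta)^{-n/2}\prod_{j\in S}e^{ah_j-a^2/2}\prod_{w\in W}p_v(Z^\top w). \tag{6}$$

**Step 3: the second moment.** Take supports $S,S'$ with vectors $v,v'$. Put $V=[v\ \ v']$ and $q=\langle v,v'\rangle=|S\cap S'|/k$.

Suppose $G_t^S$ and $G_t^{S'}$ hold and the next query is a left query, with answer $z$. Under $\mathbb P_0$, the vector $V^\top z$ is conditionally Gaussian with covariance
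$$H=V^\top(I-UU^\top)V\succeq V^\top V-2T\delta I.$$
Whatever its mean, $\mathbb E_0e^{-\beta\|V^\top z\|^2/2}\le\det(I+\beta H)^{-1/2}$. We also have $I+\beta H\succeq(1-2\beta T\delta)(I+\beta V^\top V)$ and
$$\nu^2\det(I+\beta V^\top V)=1-(1-\nu)^2q^2\ge1-(1-\nu)q\ge\nu^q,$$
where the last step is the convexity of $q\mapsto\nu^q$. The conditional expectation of $p_v(z)p_{v'}(z)$ is thus at most $(1-2\beta T\delta)^{-1}\nu^{-q/2}$.

The events $G_t^S$ decrease in $t$, so we may apply this bound successively to the left queries, conditionally on $h$. We then integrate over $h$. A coordinate in exactly one of $S,S'$ contributes at most $1$. A coordinate in both contributes at most $d^{1-\epsilon/4}$, by (5).

By assumption, $nT\delta\to0$, $\beta T^2\delta\to0$, and $\nu^{-T/(2k)}\le d^{\epsilon/8}$. With $\Lambda=d^{1-\epsilon/8}$, (6) gives, for large $d$ and all $t\le T$,
$$\mathbb E_0\big[L_t^S\mathbf 1_{G_t^S}\,L_t^{S'}\mathbf 1_{G_t^{S'}}\big]\le2\nu^{-1}\Lambda^{|S\cap S'|}. \tag{7}$$

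**Step 4: no query finds the signal.** For $j\in\mathcal B_i$, let $\bar L_j$ be the average of $L_t^S\mathbf 1_{G_t^S}$ over all $S$ with $J_i=j$. By (7) and $k\Lambda/b\to0$,
$$\mathbb E_0\bar L_j^2\le2\nu^{-1}\Lambda(1+\Lambda/b)^{k-1}\le4\Lambda/\nu .$$
Let $u$ be any unit vector determined by the transcript at time $t$. Since $\langle u,v\rangle^2\le\sum_iu_{J_i}^2$,
$$\mathbb E\big[\mathbf 1_{G_t^S}\langle u,v\rangle^2\big]\le\frac1b\sum_{i=1}^k\mathbb E_0\sum_{j\in\mathcal B_i}u_j^2\bar L_j\le\frac1b\sum_{i=1}^k\Big(\sum_{j\in\mathcal B_i}\mathbb E_0\bar L_j^2\Big)^{1/2}\le2k\sqrt{\frac{\Lambda}{\nu b}} .$$
The right side is $d^{-\epsilon/16+o(1)}$. Markov's inequality gives
$$\mathbb P\big(G_t^S,\ \langle u,v\rangle^2>\delta\big)\le d^{-\epsilon/32+o(1)}.$$
Apply this to each right query in turn, and finally to $u=\hat\theta/\|\hat\theta\|$ (any unit vector if $\hat\theta=0$). Adding the exceptional events of Step 1, the final $u$ has $\langle u,v\rangle^2>\delta$ with probability at most
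$$(k+1)d^{-\epsilon^2/64}+(T+1)d^{-\epsilon/32+o(1)}.$$
This proves (4). ∎

### 5.2 Proof of Theorem 1(ii)

All estimates below are uniform over instances. Let $S=\operatorname{supp}\theta^*$, and let $\lambda=\sqrt{\rho_0/(\kappa k)}$, the limit of $\sqrt{2\log (d)/n}$. Define $\eta$ by $\kappa k(\lambda+2\eta)^2=\rho_1$, so that $M=\lceil\eta^{-2}\rceil$.

For $A\subseteq[d]$, let $\theta^A$ minimize $\|\theta-\theta^*\|_\Sigma$ over vectors supported on $A$. Put
$$r_A=\|\theta^*-\theta^A\|_\Sigma,\qquad\tau_A^2=\sigma^2+r_A^2,\qquad u^A=(\theta^*-\theta^A)/\tau_A .$$
Then $\Sigma u^A$ vanishes on $A$, $\|u^A\|_\Sigma\le1$, and $\|u^A\|\le\sqrt\kappa$. Let $\mathcal U=\{u^A:|A|\le kM\}$.

**Step 1: $\mathcal U$ has small nets.** Call a family of vectors *small* if it is bounded and, for each $\delta>0$, has a $\delta$-net whose size is bounded independently of $d$ and the instance. The ball of radius $\sqrt\kappa$ in $\mathbb R^S$ is small.

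Let $P_A$ be the coordinate projection onto $A$. If $\mathcal V$ is small, so is $\{u-P_A\Sigma u:u\in\mathcal V,\ |A|\le kM\}$. Indeed, these maps are 2-Lipschitz in $u$. For fixed $u$, at most $kM\|u\|^2/\delta^2$ entries of $\Sigma u$ exceed $\delta/\sqrt{kM}$ in magnitude. Up to error $\delta$, the vector $P_A\Sigma u$ is determined by which of these entries lie in $A$.

Now iterate $u\mapsto u-P_A\Sigma u$, starting from $(I-P_A)u^A$, which lies in the ball above. The difference from $u^A$ stays supported on $A$ and is multiplied by $I-\Sigma_{AA}$ at each step. After $m$ steps its norm is at most $\sqrt\kappa(1-1/\kappa)^m$. Hence $\mathcal U$ is small.

**Step 2: gradients.** Here $X,\xi$ refer to the $n'=(1-o(1))n$ samples in $f_0$. For $u\in\mathcal U$ define
$$e(u)=Xu+(1-\|u\|_\Sigma^2)^{1/2}\xi/\sigma,\qquad z(u)=X^\top e(u)/n'.$$
Then $z(u^A)=-\nabla f_0(\theta^A)/\tau_A$.

For fixed $u$, the vector $e=e(u)$ is standard Gaussian. Moreover $X_j=(\Sigma u)_je+w_j$, where $w_j$ is independent of $e$ and has independent centered Gaussian entries of variance at most one. The Gaussian maximal inequality gives
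$$\|z(u)-\Sigma u\|_\infty\le\lambda+o_P(1),\qquad\max_{j\in S}|z_j(u)-(\Sigma u)_j|=o_P(1). \tag{8}$$
With probability tending to one, $\max_j\|X_j\|/\sqrt n$ and $\|\xi\|/(\sigma\sqrt n)$ are bounded by a constant. Vectors in $\mathcal U$ have at most $k+kM$ nonzero entries. On this event, $\|z(u)-z(u')\|_\infty$ is therefore at most a constant times $\|u-u'\|^{1/2}$ on $\mathcal U$. By Step 1, (8) holds uniformly over $\mathcal U$.

The set $A=A_t$ is independent of batch $t$. The usual formula for Gaussian least squares gives
$$\mathbb E\big[\|\theta_t-\theta^A\|_\Sigma^2\mid A\big]=\frac{\tau_A^2|A|}{\lceil\sqrt n\rceil-|A|-1}=o(\tau_A^2). \tag{9}$$
Consequently, (8) with $u=u^A$ remains true when $z(u^A)$ is replaced by $-\nabla f_0(\theta_t)/\tau_A$.

**Step 3: progress.** Suppose that $A=A_t$ has $r_A^2/\tau_A^2>\rho_1$, and write $u=u^A$. Then
$$\|u\|_\Sigma^2=\sum_{j\in S\setminus A}u_j(\Sigma u)_j\le\sqrt{\kappa k}\,\|u\|_\Sigma\max_{j\in S\setminus A}|(\Sigma u)_j| .$$
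So some $j\in S\setminus A$ has $|(\Sigma u)_j|>\lambda+2\eta$. Its normalized gradient entry has magnitude at least $\lambda+2\eta-o_P(1)$.

Since $\|\Sigma u\|\le1$, at most $M$ indices $i$ have $|(\Sigma u)_i|>\eta$. All other normalized gradient entries have magnitude at most $\lambda+\eta+o_P(1)$. Hence $j\in A_{t+1}$ with probability tending to one.

The sequence $r_{A_t}$ is nonincreasing and vanishes once $A_t\supseteq S$. After $k$ rounds, $r_{A_k}^2/\tau_{A_k}^2\le\rho_1$, that is, $\kappa r_{A_k}^2\le\mathcal E(\rho_1)$. Equation (9) with $t=k$ completes the proof. ∎

### 5.3 Proof of Theorem 2 and Corollary 2

We use the following result of [18]. Suppose $k$ players hold sets $D_1,\dots,D_k\subseteq[m]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. Every randomized broadcast protocol that distinguishes these cases with error at most $1/16$ uses $\Omega(m/k^2)$ bits. For protocols with error at most $1/32$, shared randomness can be removed at a cost of $O(\log(mk))$ bits [26].

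Let $\Sigma$ agree with $I-(1-1/\kappa)vv^\top$ on $S\times S$. Let all other features be independent with variance
$$\omega=1-(1-1/\kappa)/k\in[1/\kappa,1].$$
This is an instance, and every column of $X$ has the same marginal law $Q=N(0,\omega I_n)$. Put
$$K=\kappa k\omega=\kappa(k-1)+1,\qquad\eta=(\alpha-\alpha')/2,\qquad\Lambda=d^{1-\alpha+\eta}.$$

**Step 1: one relevant column is a weak signal.** Let $L_i$ be the density with respect to $Q$ of the law of $X_{J_i}$ given $y$, evaluated at $X_{J_i}$. We claim that
$$\mathbb P(L_i>\Lambda)\le d^{-\eta^2/4}. \tag{10}$$
A relevant feature and the response have correlation $\varphi$, where $\varphi^2=r^2/\big(K(r^2+\sigma^2)\big)$. The hypothesis on $r$ gives
$$-\frac n2\log(1-\varphi^2)\le\frac{n}{2(K-1)}\cdot\frac{r^2}{r^2+\sigma^2}\le(1-\alpha)\log d .$$
Diagonalize the $2\times2$ correlation matrix. One sample then contributes $-\frac12\log(1-\varphi^2)+\frac\varphi2(N_1^2-N_2^2)$ to $\log L_i$, with $N_1,N_2$ independent standard Gaussians. For $0<t\le1$,
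$$\mathbb EL_i^t=(1-\varphi^2)^{-nt/2}(1-t^2\varphi^2)^{-n/2}\le(1-\varphi^2)^{-n(t+t^2)/2}\le d^{(1-\alpha)t+t^2}.$$
Markov's inequality with $t=\eta/2$ proves (10).

**Step 2: many irrelevant columns have the same law.** Modify the model as follows. If some $L_i$ exceeds $\Lambda$, replace all $k$ relevant columns by independent draws from $Q$. By (10), this changes the model by at most $kd^{-\eta^2/4}$ in total variation.

Given $y$, let $P$ be the new joint law of the relevant columns, with marginals $P_i$. Then $P_i\le(\Lambda+1)Q$. With $p=1/(\Lambda+1)$, we can write $Q=pP_i+(1-p)R_i$ for a probability measure $R_i$. So each irrelevant column in $\mathcal B_i$ can be generated by marking it with probability $p$, and then drawing it from $P_i$ if marked and from $R_i$ otherwise.

Let $F_i$ consist of $J_i$ and the marked positions in $\mathcal B_i$. Put $m=\lfloor bp/2\rfloor=d^{\alpha'+\eta-o(1)}$. By Chernoff's bound, conditioning on $|F_i|\ge m$ for all $i$ changes the model by at most $ke^{-\Omega(m)}$. Given $y$ and $F_1,\dots,F_k$, the resulting model is as follows:

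- the $J_i$ are independent and uniform on $F_i$, and their columns have joint law $P$;
- all other columns are independent, with law $P_i$ on $F_i$, law $R_i$ on $\mathcal B_i\setminus F_i$, and law $Q$ on leftover positions.

**Step 3: the reduction.** The players use shared randomness to draw $y$, the sets $F_i$, and uniform injections $\pi_i:[m]\to F_i$. They also draw independent tuples $(g_{1,l},\dots,g_{k,l})\sim P$ for $l\in[m]$. For each $l\in D_i$, player $i$ places $g_{i,l}$ in column $\pi_i(l)$. She fills her remaining columns independently, with the laws listed above.

Suppose the sets share an element $l^*$. Every other tuple is used by at most one player. The data therefore follow exactly the model of Step 2, with $J_i=\pi_i(l^*)$.

The players run the method. Put $\delta=d^{-\alpha'}$. Player $i$ announces every $l$ for which $\pi_i(l)$ is among the $\lceil k/\delta\rceil$ largest entries of $|\hat\theta|$ in her block. All players report which announced elements they hold. They declare an intersection only if they find a common element. One run costs $d^{\alpha'+o(1)}$ bits and never errs on disjoint sets.

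If $u=\hat\theta/\|\hat\theta\|$ satisfies $\langle u,v\rangle^2>\delta$, then $u_{J_i}^2>\delta/k$ for some $i$, and $l^*$ is found. Suppose this event has probability at least $d^{-\eta/2}$. Then $\lceil10d^{\eta/2}\rceil$ independent runs solve the problem with error at most $e^{-10}$, using $d^{\alpha'+\eta/2+o(1)}$ bits. For large $d$ this contradicts the bound $\Omega(m/k^2)$.

In the original model the event therefore has probability at most
$$d^{-\eta/2}+kd^{-\eta^2/4}+ke^{-\Omega(m)}.$$
This proves Theorem 2.

**Corollary 2(i).** From the noiseless responses $X\theta^*$, the machines can generate GLM responses using shared randomness. Apply Theorem 2 with $\sigma=0$.

**Corollary 2(ii).** Steps 2 and 3 use the response model only through (10). Take $r^2=4(1-\alpha)(K-1)\log(d)/n$. For one sample, let $N=x_{J_i}/\sqrt\omega$ and $g(N)=\mathbb E[y\mid N]$. The variable $x^\top\theta^*$ is the sum of $rN/\sqrt K$ and an independent centered Gaussian. Hence $g(0)=0$ and $|g(N)|\le r|N|/(2\sqrt K)$.

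The label is uniform on $\{\pm1\}$, so this sample contributes the factor $1+yg(N)$ to $L_i$. Therefore
$$\mathbb EL_i=\big(1+\mathbb Eg(N)^2\big)^n\le e^{nr^2/(4K)}\le d^{1-\alpha},$$
and (10) follows from Markov's inequality. ∎

### 5.4 Proof of Theorem 3 and Proposition 1

We use a standard event. If $n\ge Cm\log d$, then with probability at least $1-1/d$, every $m$-sparse $u$ satisfies
$$\Big|\frac{\|Xu\|^2}{n}-\|u\|_\Sigma^2\Big|\le\frac{\|u\|_\Sigma^2}{20},\qquad\frac{|\langle\xi,Xu\rangle|}{n}\le\varepsilon_m\|u\|_\Sigma,\qquad\varepsilon_m=C\sigma\sqrt{\frac{m\log d}{n}}. \tag{11}$$
To see this, fix a support $A$ of size $m$. The matrix $X_A\Sigma_{AA}^{-1/2}$ is standard Gaussian. Except with probability $3e^{-x^2/2}$, its singular values lie within $\sqrt m+x$ of $\sqrt n$, and the projection of $\xi$ onto its range has norm at most $\sigma(\sqrt m+x)$. Take $x^2=8m\log d$ and a union bound over $A$.

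**Theorem 3.** Use (11) with $m=2s$, and write $\varepsilon=\varepsilon_{2s}\ge\sigma/\sqrt n$. Put
$$D_t=\|\theta_t-\theta^*\|,\qquad r_t=\|\theta_t-\theta^*\|_\Sigma,\qquad g_t=\nabla f(\theta_t),\qquad G_t=f(\theta_t)-\hat f.$$
By (11) and $\Sigma\preceq I$,
$$\tfrac14r_t^2-\varepsilon r_t\le f(\theta_t)-f(\theta^*)\le\tfrac34r_t^2+\varepsilon r_t,\qquad\|\Phi^{\rm HT}_s(g_t)\|\le\tfrac32r_t+\varepsilon. \tag{12}$$
Suppose $r_t>9\varepsilon$. Then $G_t\ge r_t^2/8$ and $\|\Phi^{\rm HT}_s(g_t)\|\le2r_t$. Expanding (2) at $z=\theta_t-\gamma_tg_t$ gives
$$\Big(1-\frac{2k}s\Big)D_{t+1}^2\le D_t^2-\|\theta_{t+1}-\theta_t\|^2+2\gamma_t\langle g_t,\theta^*-\theta_t\rangle+2\gamma_t\langle g_t,\theta_t-\theta_{t+1}\rangle .$$
By convexity, $\langle g_t,\theta^*-\theta_t\rangle\le-G_t$. Since $\theta_t-\theta_{t+1}$ is $2s$-sparse, the second and fourth terms sum to at most $2\gamma_t^2\|\Phi^{\rm HT}_s(g_t)\|^2$. Hence
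$$\Big(1-\frac{2k}s\Big)D_{t+1}^2\le D_t^2-\frac{8G_t^2}{25\|\Phi^{\rm HT}_s(g_t)\|^2}\le D_t^2-\frac{r_t^2}{800}\le\Big(1-\frac1{800\kappa}\Big)D_t^2 .$$
The choice of $s$ gives $D_{t+1}^2\le(1-\frac1{1600\kappa})D_t^2$. Since $r_t\le D_t$, some $t\le T$ satisfies
$$r_t^2\le\bar r^2:=\max\Big\{81\varepsilon^2,\ \Big(1-\frac1{1600\kappa}\Big)^T\|\theta^*\|^2\Big\}.$$
The upper bound in (12) gives $f(\bar\theta_T)-f(\theta^*)\le\bar r^2$. The lower bound then gives $\|\bar\theta_T-\theta^*\|_\Sigma\le3\bar r$, so $\|\bar\theta_T-\theta^*\|^2\le9\kappa\bar r^2$. ∎

**Proposition 1.** Let $\hat\Sigma=X^\top X/n$, $\theta_0=0$ and $\Delta_t=\theta_t-\theta^*$.

(i) Read $Ck\log d$ rows, at one product each, and let $H$ be their empirical covariance. Let $\theta_{t+1}$ minimize $\langle\nabla f(\theta_t),\theta-\theta_t\rangle+\frac12\|\theta-\theta_t\|_H^2$ over $k$-sparse $\theta$. Comparing with $\theta^*$ gives
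$$\tfrac12\|\Delta_{t+1}\|_H^2\le\big\langle(H-\hat\Sigma)\Delta_t+X^\top\xi/n,\ \Delta_{t+1}\big\rangle .$$
Apply (11) with $m=3k$ to the full sample and to the rows that were read. This yields $\|\Delta_{t+1}\|_\Sigma\le\frac14\|\Delta_t\|_\Sigma+3\varepsilon_{3k}$, and the claim follows.

(ii) For each $j$, let $a_j$ minimize $a^\top\hat\Sigma a$ subject to $\|\hat\Sigma a-e_j\|_\infty\le1/(8k)$. This is a convex quadratic program. Each entry of $\hat\Sigma\Sigma^{-1}e_j-e_j$ is a centered average of products of two Gaussians, with variances at most $1$ and $\kappa$. By Bernstein's inequality, with probability at least $1-C/d$, the vector $\Sigma^{-1}e_j$ is feasible and has objective at most $2\kappa$, for every $j$.

Let $\Theta$ have rows $a_j^\top$. Given $X$, the entries of $\Theta X^\top\xi/n$ are then Gaussian with variance at most $2\kappa\sigma^2/n$. With probability at least $1-1/d$, all are at most $C\sigma\sqrt{\kappa\log(d)/n}$ in magnitude.

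Set $z_t=\theta_t-\Theta\nabla f(\theta_t)$ and $\theta_{t+1}=\Phi^{\rm HT}_k(z_t)$. Then
$$\|z_t-\theta^*\|_\infty\le\frac{\|\Delta_t\|_1}{8k}+C\sigma\sqrt{\frac{\kappa\log d}{n}}.$$
On the union of their supports, $\theta_{t+1}$ is at least as close to $z_t$ as $\theta^*$ is. Using $\|\Delta_t\|_1\le\sqrt{2k}\,\|\Delta_t\|$, we obtain
$$\|\Delta_{t+1}\|\le2\sqrt{2k}\,\|z_t-\theta^*\|_\infty\le\tfrac12\|\Delta_t\|+C\sigma\sqrt{\frac{\kappa k\log d}{n}},$$
which proves the claim. ∎
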